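# Structuration Need Not Settle: Arbitrary Role Dynamics from a Fixed Schema Repertoire

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sewell introduced the duality of schemas and resources to explain why social structures keep changing. A recent model of role differentiation makes that duality quantitative, but finds only fixed points and leaves perpetual change to an extension. We prove that no extension is needed. We study the model's mean-field loop, with identities and resources at their stationary values, fixed schema directions and equal play frequencies. Prescribe a smooth flow on a closed manifold, and attach to its points a smooth family of symmetric role distributions on a sphere. Then a finite repertoire of overlapping schemas, with suitable parameters, reproduces both to any accuracy on a locally attracting invariant manifold, up to a rescaling of time. The strengths of any finite number of schemas can also be prescribed, up to a small common factor. The mechanism is a dichotomy for self-reinforcing types that share one budget. If influence is proportional to cost, the dynamics climbs a potential. Otherwise, suitable convex potentials approximate every smooth flow. The general construction uses large, finely tuned repertoires, but three schemas in two dimensions already admit a stable cycle. After ignition, the loop gain matrix, known to any fixed accuracy, does not in general determine the role structure.

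## Introduction

Can the process that reproduces a social structure also keep transforming it? Giddens's theory of structuration explains reproduction [1]. Sewell wanted it to explain change as well. He argued that change follows when schemas are many, intersect, and can be carried from one context to another [2].

Puelma Touzel has turned this account into equations [3]. Agents play anti-coordination games in many contexts and build identities from their own actions. Each schema is a fixed direction in identity space. Its strength grows with the resource-weighted variance along that direction, subject to a ceiling and a shared signaling budget. The analysis of strengths in Ref. [3] treats nearly orthogonal repertoires and finds that they come to rest. That paper concludes that the closed loop cannot sustain turnover, and assigns Sewell's perpetual transformation to a future model in which the directions move.

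There are good reasons to expect rest. A schema is read and written along the same axis, so interactions look reciprocal, and reciprocal replicators climb a potential [4]. Schemas also reinforce themselves, which pushes them toward extinction or the ceiling. The universality theorems for competing types due to Smale [5], Kozlov and Vakulenko [6], and Andrade, Frongillo and Piliouras [7] use freely chosen asymmetric interactions. This model offers no such freedom.

We show that the loop is nevertheless universal. Perception saturates, so a strong schema spends more of the budget than a weak one for each additional unit of influence on identities. This single asymmetry is enough. The results appear in the following order:

- **I.** the closed loop and the notion of attraction we use;
- **II.** the main theorem: any smooth evolution of symmetric role distributions and relative strengths occurs, approximately and stably, for some repertoire;
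- **III.** a dichotomy between gradient and universal dynamics for replicators with a convex potential and one budget;
- **IV.** the realization of that mechanism by schemas, which proves the main theorem;
- **V.** a stable cycle with three schemas, and conditions that prevent turnover;
- **VI.** a limit on monitoring after ignition.

Two earlier results are close in spirit. Fiedler and Poláčik showed that one nonlocal term gives a gradient-like reaction–diffusion equation complicated dynamics [8]. Boldrin and Montrucchio realized arbitrary smooth maps as optimal policies of concave problems [9], and we borrow their device of adding a large quadratic to control curvature. We also use Takens's embedding theorem [10], Gramian feedback from control theory [11], and spherical designs [12].

## I. The closed loop

### A. Identities, resources and schemas

We use Eqs. (2)–(4) of Ref. [3] in the limit of separated timescales adopted there, with equal play frequencies and single-sample reading. Our units absorb the identity decay rate, the read noise and the pairing factor.

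A *repertoire* is a list of unit vectors $g_1,\dots,g_M\in\mathbb R^d$. The strengths $u_m$ lie in $(0,\bar u]$, where $\bar u$ is the ceiling. Put $\Psi(z)=\int_0^z\operatorname{erf}(t)\,dt$. At given strengths, identities have the law $P_u\propto e^{-2E_u/\sigma^2}d\omega$, where

$$
E_u(\omega)=\tfrac12|\omega|^2+\tfrac14|\omega|^4-\beta\sum_m\Psi(\sqrt{u_m}\,g_m\cdot\omega).\tag{1}
$$

An agent's resources and the resource-weighted covariance are

$$
r_u(\omega)=\frac1M\sum_m\int W(\sqrt{u_m}\,g_m\cdot\omega,\sqrt{u_m}\,g_m\cdot\omega')\,P_u(d\omega'),
\qquad
C_r=\frac{\int r_u\,\omega\omega^{\top}dP_u}{\int r_u\,dP_u}.\tag{2}
$$

We allow three *income rules*: the payoff against the mean partner, $W(z,z')=\operatorname{erf}(z)^2$; the pairwise payoff under uniform matching, $W=\operatorname{erf}(z-z')^2$; and equal resources, $W=1$.

The strengths obey

$$
\frac{d\ln u_m}{dt}=\alpha\lambda_m-\kappa-\varphi(U-U_{\rm cap}),
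\qquad \lambda_m=g_m^\top C_r\,g_m,\qquad U=\sum_m u_m,\tag{3}
$$

with a positive rate replaced by zero when $u_m=\bar u$. The *pressure profile* $\varphi$ is smooth, nonnegative and nondecreasing on $(-\infty,0)$, and diverges at $0$. We call Eqs. (1)–(3) *the loop*. Its gain matrix is

$$
\Lambda(u)=\frac{2\beta}{\sqrt\pi}\sum_m u_m\,g_mg_m^\top ,
$$

and the population is *ignited* when an eigenvalue of $\Lambda$ exceeds one.

### B. Attracting manifolds

A compact invariant manifold without boundary is *normally attracting* if, for some $C>0$ and $R>L\ge0$, the linearized flow contracts the normal (quotient) bundle by at least the factor $Ce^{-Rt}$, while no tangent vector shrinks faster than $C^{-1}e^{-Lt}$.

An *attracting manifold of the loop* lies in a face of the state space. The *entrenched* schemas sit at the ceiling with strictly positive growth rates. The *moving* schemas lie strictly between $0$ and $\bar u$, and the manifold is normally attracting in their coordinates. A nearby state reaches the face in a time that vanishes with its distance, so the manifold is asymptotically stable in the full state space.

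We use three standard facts.

*Persistence* [13]. A normally attracting manifold is asymptotically stable. Every $C^1$-close vector field has a $C^1$-close normally attracting manifold. We always parametrize perturbed manifolds as sections of one fixed smooth projection $\mathrm p$ onto the original manifold. The induced vector fields then converge in $C^1$.

*Slow manifolds* [14]. Let $\dot z=F(z,w,\delta)$ and $\delta\dot w=G(z,w,\delta)$ be smooth up to $\delta=0$, with $w$ scalar. Suppose that $G(z,w_0(z),0)=0$ and $\partial_wG<0$ on this graph. Over a compact domain, for small $\delta$, there is a locally invariant graph $w_\delta$ tending to $w_0$ in $C^2$. Its transverse contraction rate has order $1/\delta$.

*Laplace's method.* Let $\phi(x,\eta)$ and $G(x,\eta)$ be smooth, and let $\chi(\eta)\ge0$ be a smooth cutoff. Suppose that, for $x$ in a compact set, $\phi(x,\cdot)$ has a unique maximum on $\operatorname{supp}\chi$, at a nondegenerate point $\eta(x)$ where $\chi>0$. As $h\to0$, the mean of $G$ under the density proportional to $\chi e^{\phi/h}$ tends to $G(x,\eta(x))$ in $C^1$. Indeed, the Morse lemma with parameters turns each integral, up to a common factor and an exponentially small error, into a Gaussian average of a smooth function of $(x,\sqrt h\,\xi)$.

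## II. Every script can be performed

A *script* consists of:

- a closed smooth manifold $\mathcal N$ of dimension $n\ge1$, with a smooth vector field $X$;
- a smooth family $(\pi_p)_{p\in\mathcal N}$ of positive even probability densities on the unit sphere of $\mathbb R^D$, where $D\ge2$;
- smooth positive functions $S_1,\dots,S_\ell$ on $\mathcal N$, where $\ell\ge1$.

The point $p$ is the state of the society, $\pi_p$ is its distribution of roles, and the $S_i(p)$ are relative schema strengths. Evenness is necessary because $P_u$ is always even. We regard $\mathbb R^D$ as a coordinate subspace of $\mathbb R^d$ and write $\mathcal W_2$ for the quadratic Wasserstein distance.

**Theorem 1.** *Fix a ceiling $\bar u$, a pressure profile and an income rule. Given a script and $\epsilon>0$, put $d=D+2n+\ell+4$. There are a finite repertoire in $\mathbb R^d$, positive parameters $\alpha,\beta,\kappa,\sigma,U_{\rm cap}$, and a $C^1$ embedding $\iota$ of $\mathcal N$ onto an attracting manifold of the loop, with the following properties for every $p\in\mathcal N$.*

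1. *The vector field induced on $\mathcal N$ is a positive constant times $\tilde X$, where $\|\tilde X-X\|_{C^1}<\epsilon$.*
2. *The identity law satisfies $\mathcal W_2(P_{\iota(p)},\pi_p)<\epsilon$.*
3. *There are $\ell$ schemas whose strengths at $\iota(p)$ are within a factor $e^{\epsilon}$ of $u_*S_i(p)$, for one constant $u_*>0$.*
4. *The gain matrix at $\iota(p)$ is within $\epsilon$ of $\Lambda_*\operatorname{diag}(1,\dots,1,0)$, where $\Lambda_*>2$ depends only on $d$ and $\bar u$.*

*These properties survive sufficiently small changes of the directions and parameters.*

For example, take uniform rotation on a circle. Concentrate $\pi_p$ near $\pm(\cos p,\sin p)$, and let $S_{1,2}=e^{\pm10\cos p}$. The theorem gives a stable cycle on which the population stays split into two roles while the axis separating them turns forever. Two schemas take turns exceeding each other by a factor of more than $10^8$. No schema direction moves.

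The proof has two parts. Section III produces the dynamics in a simpler class of systems, and Section IV shows that the loop approximates that class.

## III. A shared budget as a feedback controller

Let a type of strength $u$ have cost $u$ and *influence* $q(u)$, where $q$ is smooth on $[0,\bar u]$, $q(0)=0$ and $q'>0$. Let $\Pi$ be smooth near zero, with $\Pi(0)=0<\Pi'(0)$. Consider

$$
\frac{d\ln u_j}{dt}=\partial_j\Phi(x)-\Pi\Big(\sum_{i=0}^Ku_i-u^\circ\Big),
\qquad x_j=q(u_j),\quad j=0,\dots,K.\tag{4}
$$

Here $\Phi$ is smooth, with positive definite Hessian, on a compact convex set $\mathcal K$. Thus the types reinforce themselves, interact reciprocally through $\Phi$, and all feel the same pressure.

**Theorem 2.** *(a) If $q$ is linear, every system (4) has a function that increases strictly along nonconstant orbits.*

*(b) If $q$ is not linear, fix $u^\circ\in(0,\bar u)$ with $q'(u^\circ)\ne q'(0)$. For every script and $\epsilon>0$, some system (4) with $K=2n+\ell+2$ has a normally attracting copy of $\mathcal N$, with $x$ in the interior of $\mathcal K$, satisfying properties 1 and 3 of Theorem 1.*

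For (a), let $q(u)=cu$. The function $\Phi(cu)/c-\int_0^{\sum u_i-u^\circ}\Pi$ has time derivative $\sum_j\dot u_j^2/u_j$. We prove (b) in three steps.

### A. One input suffices

Put $k=2n+2$ and $A=\operatorname{diag}(1,\dots,k)$. Write $\mathbf 1$ for a vector of ones.

**Lemma 1.** *After an arbitrarily $C^1$-small smooth change of $X$, there are constants $c_i>0$ and smooth functions $H_i(y)$ and $f(y,o)$ such that the system*

$$
\dot y=Ay+f\,\mathbf 1,\qquad \dot o_i=c_io_i+H_i(y)+f\tag{5}
$$

*on $\mathbb R^k\times\mathbb R^\ell$ has a normally attracting smooth copy of $\mathcal N$. On it the vector field is $X$, and $o_i=\ln S_i$.*

*Proof. The embedding.* View $X$ as a derivation. Takens's theorem [10, Theorem 3] says that $(\phi,X\phi,\dots,X^{2n}\phi)$ embeds $\mathcal N$ for a generic pair $(X,\phi)$. Fix such a smooth pair and set

$$
Y_j=\prod_{i\le k,\ i\ne j}(X-i)\,\phi,\qquad v_0=\prod_{i\le k}(X-i)\,\phi .
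$$

Then $XY_j=jY_j+v_0$. For $j<k$,

$$
Y_j-Y_k=(j-k)\prod_{i\ne j,k}(X-i)\,\phi .
$$

The polynomials on the right form a basis of those of degree at most $2n$. Hence $Y$ remains an embedding after projection to $\mathbb R^k/\mathbb R\mathbf 1$. We may therefore choose smooth functions $f_0$ and $a_i$ on $\mathbb R^k$ with

$$
f_0\circ Y=v_0,\qquad a_i\circ Y=\ln S_i,\qquad \mathbf 1\cdot\nabla a_i=0 .
$$

Choose distinct $c_i$ larger than $L_1=k+\sqrt k\max_{Y(\mathcal N)}|\nabla f_0|$. Put $H_i=-c_ia_i+\nabla a_i\cdot Ay-f_0$. In terms of $e_i=o_i-a_i(y)$ and $v=f-f_0$, Eq. (5) becomes

$$
\dot y=Ay+f_0(y)\mathbf 1+v\mathbf 1,\qquad \dot e_i=c_ie_i+v .
$$

The manifold $Y(\mathcal N)\times\{0\}$ is invariant and carries $X$ whenever $v$ vanishes on it. It remains to choose such a $v$ that makes it attracting.

*Controllability.* Linearize along an orbit in this manifold, with $v=0$. An adjoint solution has the form $(\psi(t),(\theta_ie^{-c_it})_i)$, where

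$$
\dot\psi=-A\psi-(\mathbf 1\cdot\psi)\nabla f_0 .
$$

Suppose its pairing with the input vector, $\mathbf 1\cdot\psi+\sum_i\theta_ie^{-c_it}$, vanishes for all $t\ge0$. Then $\mathbf 1\cdot\psi=O(e^{-ct})$, where $c=\min_i c_i>k$. Variation of constants gives $\psi_j=\gamma_je^{-jt}+O(e^{-ct})$. Summing over $j$ forces every $\gamma_j$ to vanish, so $\psi=O(e^{-ct})$.

But $|\psi(t)|\ge e^{-L_1t}|\psi(0)|$ and $c>L_1$. Thus $\psi=0$, and then $\theta=0$ because the $c_i$ are distinct. By compactness there is one $T$ such that no nonzero adjoint solution, along any orbit, has zero pairing throughout $[0,T]$.

*Stabilization.* We apply the weighted Gramian method [11] to the normal bundle. Fix $R>0$ larger than the fastest tangential contraction rate of $X$. Let $\rho(t)$ be $e^{-2Rt}$ times a smooth nonincreasing cutoff that equals one on $[0,T]$ and vanishes for large $t$.

Along an orbit, identify the normal fibers using the linearized flow with $v=0$. The normal equation with input becomes $\dot\xi=\mathbf b(t)v$, where $\mathbf b(t)$ represents the input vector. Define

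$$
\mathsf G(t)=\int_t^\infty\rho(t'-t)\,\mathbf b(t')\mathbf b(t')^\top dt' .
$$

This tensor is positive definite by the preceding paragraph. It depends only on the current point of $\mathcal N$, and does so smoothly. Since $\rho(0)=1$ and $-\rho'\ge2R\rho$,

$$
\dot{\mathsf G}\succeq-\mathbf b\mathbf b^\top+2R\,\mathsf G .
$$

Choose a smooth $v$ that vanishes on the manifold and has differential $\xi\mapsto-\mathbf b^\top\mathsf G^{-1}\xi$ there. Then

$$
\frac d{dt}\,\xi^\top\mathsf G^{-1}\xi\le-(\mathbf b^\top\mathsf G^{-1}\xi)^2-2R\,\xi^\top\mathsf G^{-1}\xi .
$$

Normal vectors contract at rate $R$, while the tangential flow is unchanged. ∎

From now on, $\mathrm p$ is a smooth tubular projection onto this manifold in the coordinates $(y,o)$.

### B. The interactions can be made reciprocal

For small $\nu>0$, put $z_j=e^{y_j}$ and $z_{k+i}=\nu e^{o_i}$. Let $B\subset(0,\infty)^K$ be the image of a fixed box containing the manifold in its interior. Define

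$$
\Phi_0(z)=\sum_{j\le k}j\,z_j(y_j-1)+\sum_{i\le\ell}z_{k+i}\big[c_i(o_i-1)+H_i(y)\big].
$$

Its derivatives in $z$ are $\partial_j\Phi_0=jy_j+O(\nu)$ and $\partial_{k+i}\Phi_0=c_io_i+H_i$, with the error measured in $C^1$ in $(y,o)$. Its Hessian is

$$
\begin{pmatrix}\operatorname{diag}(je^{-y_j})+O(\nu)&O(1)\\ O(1)&\nu^{-1}\operatorname{diag}(c_ie^{-o_i})\end{pmatrix},
$$

which is positive definite on $B$ for small $\nu$. The system

$$
\frac{d\ln z_j}{dt}=\partial_j\Phi_0(z)+f,\qquad j=1,\dots,K,\tag{6}
$$

is an $O(\nu)$ perturbation of Eq. (5). Fix $\nu$ so small that the manifold persists with the required accuracy.

### C. The budget supplies the input

We add a strong type $0$ and make the other types weak. Their marginal costs per unit of influence are $b_0=1/q'(u^\circ)$ and $b=1/q'(0)$. By hypothesis $b_0\ne b$, so we can define

$$
F=\frac f{b_0-b},\qquad \Xi(z,w)=\Phi_0(z)-wF(z)+\tfrac12\Gamma w^2 .
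$$

Choose $\bar w>0$ so that $\nabla^2\Phi_0-w\nabla^2F\succ0$ on $B\times[-\bar w,\bar w]$. Then choose $\Gamma$ so large that the full Hessian of $\Xi$ is positive definite there.

For small $\delta>0$, introduce affine coordinates by

$$
x_j=\delta z_j\quad(j\ge1),\qquad b_0\big(x_0-q(u^\circ)\big)+b\sum_{j\ge1}x_j=\delta w .
$$

Let $\mathcal K$ be the image of $B\times[-\bar w,\bar w]$, and put $\Phi(x)=\mu\delta^2\,\Xi(z,w)$ with $\mu>0$. The set $\mathcal K$ is convex and $\nabla^2\Phi\succ0$ on it. For small $\delta$ all strengths lie in $(0,\bar u)$, and $\sum_ju_j-u^\circ=\delta w+O(\delta^2)$.

Write $\varpi=\Pi'(0)$ and $t'=\delta t$. Equation (4) becomes

$$
\begin{aligned}
\frac{d\ln z_j}{dt'}&=\mu\,(\partial_{z_j}\Xi+b\,\partial_w\Xi)-\varpi w+O(\delta),\\
\delta\,\frac{dw}{dt'}&=u^\circ\,(\mu b_0\,\partial_w\Xi-\varpi w)+O(\delta),
\end{aligned}
$$

with remainders smooth up to $\delta=0$. If $\mu b_0\Gamma<\varpi$, the second equation has the attracting critical graph

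$$
w=-\frac{\mu b_0F(z)}{\varpi-\mu b_0\Gamma}.
$$

For small $\mu$ this graph lies in $|w|<\bar w$. On it $\varpi w=\mu b_0\partial_w\Xi$, so the reduced equation is

$$
\frac1\mu\frac{d\ln z_j}{dt'}=\partial_{z_j}\Xi-(b_0-b)\,\partial_w\Xi=\partial_j\Phi_0+f+O(\mu),
$$

with the error measured in $C^1$. This is a small perturbation of Eq. (6).

Fix $\mu$ small, and then $\delta$ small. The slow graph exists, and by persistence it contains a normally attracting copy of $\mathcal N$. The direction transverse to the graph contracts at a rate of order $1/\delta$, so this copy is normally attracting for the whole system. Property 1 holds with time factor $\mu\delta$. Finally,

$$
u_{k+i}=b\delta\nu\,e^{o_i}(1+O(\delta)),
$$

which gives property 3 with $u_*=b\delta\nu$. This proves Theorem 2. ∎

## IV. Entrenched schemas supply the potential

We now obtain Eq. (4) from the loop. Entrenched schemas first create a chosen distribution of identities. The moving schemas then tilt it, and its response gives $\nabla\Phi$.

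Let $\mathbb S$ be the unit sphere of $\mathbb R^{d-1}\times\{0\}$, with uniform probability measure $dg$. Write $g^{(1)}$ for the first coordinate of $g$, and put

$$
\bar\Psi(\varrho)=\int_{\mathbb S}\Psi\big(\sqrt{\bar u\varrho}\,g^{(1)}\big)\,dg,\qquad \beta_0=1/\bar\Psi'(1).
$$

The function $\bar\Psi$ is increasing and strictly concave, because $\operatorname{erf}(z)/z$ is positive and strictly decreasing for $z>0$.

### A. Any even reference law

**Lemma 2.** *Let $Q$ be an even probability measure on $\mathbb S$, and let $\vartheta>0$. There are finite lists $\mathcal G_i$ of points of $\mathbb S$, of sizes $M_i\to\infty$, whose empirical measures tend to $dg$ and which have the following property. Set all their strengths to $\bar u$, and take $\beta_i=\beta_0/M_i$ and $\sigma_i^2=2\vartheta\beta_i$. Then their identity laws $Q^{(i)}$ tend weakly to $Q$, and*

$$
\int_{|\omega|>2}e^{|\omega|^2}dQ^{(i)}\to0 .\tag{7}
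$$

*Proof.* Let $\omega_\parallel$ be the projection of $\omega$ onto $\mathbb R^{d-1}$, and define

$$
\psi_g(\omega)=\Psi(\sqrt{\bar u}\,g\cdot\omega)-\bar\Psi(|\omega_\parallel|^2).
$$

Then $\int\psi_g\,dg=0$. Let $\mathcal A$ be the closure of the finite sums $\sum_{g\in\mathcal G}\psi_g$ under locally uniform convergence. Repetitions are allowed, but every coefficient is one. We first show that this restriction costs nothing.

*Negative coefficients.* A spherical $t$-design is a finite set that averages polynomials of degree at most $t$ exactly. By Ref. [12], $\mathbb S$ has $t$-designs $\mathcal D_t$ with size of order $t^{d-2}$. In $\sum_{g\in\mathcal D_t}\psi_g$, all Taylor terms of degree at most $t$ cancel. Since $\Psi$ is entire, the sum tends to zero locally uniformly. Rotate each design to contain a given $g$, and remove that point. The remaining sums tend to $-\psi_g$. Hence $\mathcal A$ is a closed additive group.

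*Real coefficients.* Along a great circle $g(\theta)$, for every real $c$,

$$
N\big(\psi_{g(\theta+c/N)}-\psi_{g(\theta)}\big)\to c\,\partial_\theta\psi_{g(\theta)} .
$$

The limit belongs to $\mathcal A$. Riemann sums in $\theta$ give $c(\psi_g-\psi_{g'})\in\mathcal A$ for all $g,g',c$. Riemann sums in $g'$ then give $c\psi_g\in\mathcal A$. Thus $\mathcal A$ is the closed linear span of the $\psi_g$.

*Density.* If $Y$ is a spherical harmonic of positive even degree, then $\int Y(g)\psi_g\,dg$ restricts on $\mathbb S$ to a nonzero multiple of $Y$ (Appendix A). Up to constants, finite sums $V=\sum_{g\in\mathcal G}\psi_g$ are therefore uniformly dense in the even continuous functions on $\mathbb S$. The laws proportional to $e^{V/\vartheta}dg$ are then weakly dense in the even probability measures. By a diagonal argument, it suffices to treat $Q$ of this form.

*Concentration.* Append $\mathcal D_i$ to $\mathcal G$ to form $\mathcal G_i$. These lists equidistribute, and $V_i=\sum_{g\in\mathcal G_i}\psi_g$ tends to $V$ locally uniformly. The energy (1) is exactly $E^0-\beta_iV_i$, where

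$$
E^0(\omega)=\tfrac12|\omega|^2+\tfrac14|\omega|^4-\beta_0\bar\Psi(|\omega_\parallel|^2).
$$

The function $\varrho/2+\varrho^2/4-\beta_0\bar\Psi(\varrho)$ is strictly convex and stationary at $\varrho=1$. Hence $E^0$ attains its negative minimum exactly on $\mathbb S$. Now

$$
Q^{(i)}\propto e^{V_i/\vartheta}\,e^{-E^0/(\vartheta\beta_i)}\,d\omega .
$$

The second factor is invariant under rotations of $\mathbb S$ and concentrates on $\mathbb S$ exponentially fast. On any large fixed ball, the first factor converges uniformly to $e^{V/\vartheta}$. Outside a sufficiently large fixed ball, the bound $\Psi(z)\le|z|$ shows that the energy is at least $|\omega|^2$ for every $i$. These facts give the weak limit and Eq. (7). ∎

### B. Proof of Theorem 1

Write $\mathbb R^d=\mathbb R^D\times\mathbb R^{K+1}\times\mathbb R$, with $K=2n+\ell+2$. The middle coordinates are $\omega_0,\dots,\omega_K$, with basis vectors $\mathbf e_j$. The last basis vector is $\mathbf e_*$. The moving schemas are

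$$
g_j=\tfrac12\mathbf e_j+\tfrac{\sqrt3}2\mathbf e_*,\qquad j=0,\dots,K.
$$

On $\mathbb S$ we have $g_j\cdot\omega=\omega_j/2$. This factor will keep their growth rates below those of the entrenched schemas.

*Step 1: the target system.* Define

$$
\bar W(\omega,\omega')=\int W(\sqrt{\bar u}\,g\cdot\omega,\sqrt{\bar u}\,g\cdot\omega')\,dg,
\qquad r_0=\tfrac12\int\operatorname{erf}(\sqrt{\bar u}\,g^{(1)})^2dg .
$$

For $\omega,\omega'\in\mathbb S$, one of $|\omega\pm\omega'|$ is at least one. Each income rule therefore satisfies

$$
r_0\le\tfrac12\big[\bar W(\omega,\omega')+\bar W(\omega,-\omega')\big]\le1.\tag{8}
$$

Let $c_\pi>0$ be a lower bound on the eigenvalues of the second-moment matrices of all the $\pi_p$. Fix $s>0$ with

$$
s\sqrt{K+1}<\min(\epsilon,1)/6,\qquad 6s^2\le r_0c_\pi .
$$

Put $q(u)=\sqrt u\,\operatorname{erf}(s\sqrt u)$. This function is smooth at zero, and

$$
q'(u)=\frac{\operatorname{erf}(s\sqrt u)}{2\sqrt u}+\frac s{\sqrt\pi}e^{-s^2u}
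$$

is positive and strictly decreasing. Since $\varphi$ diverges at zero, there is $\Delta\in(0,\bar u/2)$ with $\varphi'(-\Delta)>0$. Set $u^\circ=\bar u/2$ and $\Pi(v)=\varphi(v-\Delta)-\varphi(-\Delta)$.

Theorem 2(b), with tolerance $\epsilon/2$, supplies $\Phi$, $\mathcal K$ and a normally attracting manifold. Fix a compact neighborhood $\mathcal K'$ of that manifold, inside the open subset $\mathcal O$ of the interior of $\mathcal K$ where $\mathrm p$ is defined. All limits below are uniform for $x=q(u)\in\mathcal K'$.

*Step 2: the reference law.* The map $\nabla\Phi$ is a diffeomorphism on the interior of $\mathcal K$. Let $x(\eta)$ be its inverse, and let $\Phi^*(\eta)=x(\eta)\cdot\eta-\Phi(x(\eta))$. By strict convexity, $x\cdot\eta-\Phi^*(\eta)$ has a unique, nondegenerate maximum at $\eta=\nabla\Phi(x)$.

Choose a smooth cutoff $\chi$, compactly supported in $\nabla\Phi(\mathcal O)$ and positive on $\nabla\Phi(\mathcal K')$. Let $h,\tau>0$, with $\tau|\eta_j|\le s/10$ on its support. Define an even law $Q$ on $\mathbb S$ as follows.

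- Draw $\eta$ with density proportional to $\chi e^{-\Phi^*/h}$.
- Set $\omega_j=\pm2(s+\tau\eta_j)$, with independent fair signs.
- Independently of the signs, draw $\zeta$ from $\pi_{\mathrm p(x(\eta))}$, and give $\omega$ the $\mathbb R^D$ component $(1-\sum_j\omega_j^2)^{1/2}\zeta$.

Our choices ensure that $\omega_j^2\ge3s^2$ and $\sum_j\omega_j^2\le1/2$. With $\vartheta=h\tau$, define

$$
Q_u\propto\exp\Big(\vartheta^{-1}\sum_{j=0}^K\Psi(\sqrt{u_j}\,g_j\cdot\omega)\Big)\,Q .\tag{9}
$$

Let $\bar C(u)$ be the covariance of $Q_u$ weighted by $\bar r(\omega)=\int\bar W(\omega,\omega')\,Q_u(d\omega')$.

*Step 3: its response.* The tilt in Eq. (9) depends only on $\eta$, so it leaves the conditional law given $\eta$ unchanged. Taylor expansion shows that under $Q_u$ the density of $\eta$ is proportional to

$$
\chi(\eta)\exp\big([\,q(u)\cdot\eta-\Phi^*(\eta)+O(\tau)\,]/h\big),
$$

with a smooth remainder.

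Take two independent samples from $Q_u$, and let $w_\tau(\eta,\eta')$ be the conditional mean of $\bar W$ given their values of $\eta$. It is smooth up to $\tau=0$, and it is at least $r_0$ by Eq. (8). With $\alpha=1/(2s\tau)$,

$$
\alpha\,(g_j^\top\bar Cg_j-s^2)=\frac{\mathbb E\big[w_\tau(\eta,\eta')\,(\eta_j+\tau\eta_j^2/2s)\big]}{\mathbb E\,w_\tau(\eta,\eta')} .
$$

Let $\tau\to0$ and then $h\to0$. Laplace's method in $(\eta,\eta')$ gives

$$
\alpha\,(g_j^\top\bar Cg_j-s^2)\longrightarrow\partial_j\Phi(q(u))\quad\text{in }C^1.\tag{10}
$$

In the same limit, $Q_u$ tends to the law with $\omega_j=\pm2s$ and $\zeta\sim\pi_{\mathrm p(x)}$. Its $\mathcal W_2$ distance from $\pi_{\mathrm p(x)}$ is at most $3s\sqrt{K+1}<\epsilon/2$.

Both $Q_u$ and $\bar r$ are invariant under each reflection $\omega_j\mapsto-\omega_j$. Hence the off-diagonal entries in each row $j$ of $\bar C$ vanish, and the diagonal entry is at least $3s^2$. Since $r_0\le\bar r\le1$, the $\mathbb R^D$ block is at least $r_0c_\pi/2\ge3s^2$. Therefore

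$$
g^\top\bar Cg\ge3s^2\qquad\text{for every }g\in\mathbb S.\tag{11}
$$

Fix $h$ and then $\tau$ so small that the error in Eq. (10) is within the tolerance of persistence, and $\mathcal W_2(Q_u,\pi_{\mathrm p(x)})<3\epsilon/4$. Since $\alpha s^2=s/2\tau$ diverges, we may also require that $\alpha s^2$ exceed $\max_{\mathcal K'}|\Pi|$, and that

$$
\kappa:=\alpha s^2-\varphi(-\Delta)>0 .
$$

*Step 4: the finite repertoire.* Apply Lemma 2 to $Q$ and $\vartheta$. Take the repertoire consisting of $\mathcal G_i$ and the moving schemas, with

$$
\beta=\beta_i,\qquad\sigma=\sigma_i,\qquad U_{\rm cap}=M_i\bar u+u^\circ+\Delta .
$$

On the face where $\mathcal G_i$ is at the ceiling, Eq. (3) reads

$$
\frac{d\ln u_m}{dt}=\alpha(\lambda_m-s^2)-\Pi\Big(\sum_{j=0}^Ku_j-u^\circ\Big).\tag{12}
$$

Because $2\beta/\sigma^2=1/\vartheta$, the law $P_u$ is exactly Eq. (9) with $Q^{(i)}$ in place of $Q$. The tilt and its $u$-derivatives grow at most exponentially in $|\omega|$. The income kernel in Eq. (2) is bounded and tends locally uniformly to $\bar W$. Its derivatives in the moving strengths are $O((|\omega|+|\omega'|)/M)$. Weak convergence and Eq. (7) thus give

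$$
C_r\to\bar C\ \text{ in }C^1,\qquad \mathcal W_2(P_u,Q_u)\to0 .
$$

For large $i$, Eq. (11) gives $\lambda_m\ge2s^2$ for every schema in $\mathcal G_i$. Its growth rate (12) is then positive, so it is entrenched. By Eq. (10), the moving schemas obey a $C^1$-small perturbation of Eq. (4). Persistence gives the attracting manifold and properties 1 and 3. Property 2 follows because $\mathrm p\circ\iota$ is the identity.

Finally, equidistribution gives

$$
\Lambda(u)\to\Lambda_*\operatorname{diag}(1,\dots,1,0),\qquad
\Lambda_*=\frac{2\beta_0\bar u}{\sqrt\pi\,(d-1)}=\frac{2\bar\Psi'(0)}{\bar\Psi'(1)}>2 .
$$

This is property 4. All the inequalities are strict, and the loop depends smoothly on its directions and parameters. Persistence therefore also gives the last assertion. ∎

## V. How little is needed

### A. Three schemas

The repertoires above are large. Sustained motion does not require this.

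**Theorem 3.** *For each income rule, there are three schema directions in $\mathbb R^2$, a pressure profile and positive parameters for which the loop has an attracting periodic orbit.*

*Proof.* Let $\theta,\theta'$ be the acute angles with $\tan\theta=1/4$ and $\sin\theta'=\frac12\sin\theta$. Set

$$
g_{1,2}=(\cos\theta,\pm\sin\theta),\qquad g_3=(\cos\theta',-\sin\theta').
$$

Write $u_m=\bar u\,x_m^2$ and $\beta=\bar\beta/\sqrt{\bar u}$, with $\bar\beta=2/(\cos\theta+\cos\theta')$.

As $\bar u\to\infty$, the feedback term in Eq. (1) tends to $\bar\beta\sum_m x_m|g_m\cdot\omega|$. The convergence is uniform, and it is smooth away from the lines $g_m\cdot\omega=0$. All overlaps are positive, so the longest of the sums $\sum_m\pm x_mg_m$ are the two with equal signs. The limiting energy therefore has exactly two global minima $\pm\omega(x)$, both nondegenerate, with

$$
(1+|\omega|^2)\,\omega=\bar\beta\sum_mx_mg_m .\tag{13}
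$$

For large $\bar u$ the energy has two nearby nondegenerate global minima, and these have equal weight and income by symmetry. Apply Laplace's method at both; the quartic tails are negligible. It gives $\lambda_m\to(g_m\cdot\omega(x))^2$ locally in $C^1$, as $\sigma\to0$ and then $\bar u\to\infty$. By persistence, it suffices to find a hyperbolic attracting cycle in this limit.

At $x=(3/4,1/4,1)$, Eq. (13) gives $\omega=(1,0)$. Thus $\lambda_1=\lambda_2=\cos^2\theta<\lambda_3$. Put $\alpha=128/(\bar\beta\cos^3\theta)$ and $\kappa=\frac12\alpha\cos^2\theta$. With $v=U/\bar u-13/8$, choose a profile whose pressure near $v=0$ is

$$
\kappa+16\varpi v+cv^3,\qquad \varpi,c>0 .
$$

Schemas 1 and 2 are then at rest, and schema 3 is entrenched. Differentiating Eq. (13) gives, for $i,j\le2$,

$$
\frac{\partial\lambda_i}{\partial\ln u_j}=\bar\beta\cos\theta\;x_j\;g_i^\top\operatorname{diag}(\tfrac14,\tfrac12)\,g_j .
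$$

The Jacobian in $(\ln u_1,\ln u_2)$ is therefore

$$
\begin{pmatrix}27-9\varpi&7-\varpi\\21-9\varpi&9-\varpi\end{pmatrix},
$$

with trace $36-10\varpi$ and determinant $96-24\varpi$. Its eigenvalues cross the imaginary axis transversally at $\varpi=18/5$.

In linear normal coordinates, the first Lyapunov coefficient is $1/16$ of the Laplacian of the divergence, plus terms determined by the quadratic part [15, Eq. (3.4.11)]. The constant $c$ leaves the quadratic part unchanged and adds $-3c(x_1^2+x_2^2)v^2$ to the divergence. The coefficient is thus negative for large $c$. The Hopf theorem gives a hyperbolic attracting cycle for $\varpi$ slightly below $18/5$. ∎

### B. What prevents turnover

Overlap, saturation and budget pressure each do necessary work. Parts (b) and (c) below assume equal resources, a case covered by Theorems 1 and 3.

**Proposition 4.** *(a) In an orthogonal repertoire, two strengths never reverse their order.*

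*(b) With equal resources and the linear response $\Psi(z)=z^2/2$, some function increases strictly along every nonconstant orbit.*

*(c) With equal resources, no attracting manifold with a moving schema lies in an open region where the pressure vanishes.*

*Proof.* (a) Exchanging two directions is an isometry that fixes the others. Solutions are unique forward in time, since the ceiling preserves the one-sided Lipschitz bound on the vector field. Two strengths that meet therefore stay equal.

(b) With $Z=\int e^{-2E_u/\sigma^2}d\omega$, we have $\partial_{u_m}\ln Z=\beta\lambda_m/\sigma^2$. The function

$$
(\alpha\sigma^2/\beta)\ln Z-\kappa U-\int_0^U\varphi(v-U_{\rm cap})\,dv
$$

has time derivative $\sum_m\dot u_m^2/u_m$.

(c) With $z=\sqrt{u_m}\,g_m\cdot\omega$,

$$
\frac{\partial\lambda_m}{\partial\ln u_m}=\frac{\beta}{\sigma^2u_m}\operatorname{Cov}\big(z^2,\,z\operatorname{erf}z\big)>0,
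$$

because both functions increase strictly with $|z|$. The flow expands volume in the logarithms of the moving strengths, which excludes a compact asymptotically stable set. ∎

## VI. Monitoring after ignition

The monitor of Ref. [3] recovers the gain spectrum and infers from it which role dimensions are active or about to activate. Property 4 limits what that inference can achieve for overlapping repertoires. All scripts of given dimensions have nearly the same gain matrix, whether roles occupy one axis or all $D$. A record of past role structures need not help either.

**Corollary 5.** *Let $\pi^{(1)},\dots,\pi^{(J)}$ be even probability measures on the unit sphere of $\mathbb R^D$, and let $\epsilon>0$. For some repertoire and parameters, the loop has an attracting three-manifold with a global cross-section, such that:*

- *for every sequence $(j_t)\in\{1,\dots,J\}^{\mathbb Z}$, some orbit has identity law within $\epsilon$ of $\pi^{(j_t)}$ in $\mathcal W_2$ at its $t$-th return, for all $t$;*
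- *the return map has a dense orbit and positive topological entropy;*
- *the gain matrix stays within $\epsilon$ of a constant matrix.*

*Proof.* By approximation, assume that the measures have smooth positive densities. Choose disjoint closed discs $B_1,\dots,B_J$ in the two-torus. Let $F$ be a high power of a hyperbolic toral automorphism. By the specification property [16, Ch. 18], every sequence $(j_t)$ has an $F$-orbit whose $t$-th point lies in the disc concentric with $B_{j_t}$ of half its radius.

Use the suspension flow of $F$ as the script, with $\pi_p=\pi^{(j)}$ on $B_j$ in the zero section. Apply Theorem 1 with a sufficiently small tolerance. The return map is $C^1$-close to $F$. By structural stability [16, Ch. 18], it is conjugate to $F$ through a homeomorphism close to the identity. It therefore retains all these itineraries through the $B_j$, as well as transitivity and entropy. Properties 2 and 4 finish the proof. ∎

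For instance, let $\pi^{(1)}$ be a two-point law and $\pi^{(2)}$ the uniform law. Any history of these two regimes can be followed by either one. At the resolution $\epsilon$, the gain spectrum does not register the change from one role dimension to $D$.

## VII. Discussion

*Transformation with fixed schemas.* Reference [3] separates changes in a schema's strength from changes in its meaning, and locates transformation in the latter. Theorem 1 shows that strengths alone can transform the role structure. Overlapping schemas determine the role axes jointly, so those axes can turn, multiply and merge forever. Transposability is essential to turnover, as Sewell argued and Proposition 4(a) makes precise. Wealth inequality is not essential, since the theorem also holds with equal resources.

*What a forecast must assume.* The linear ignition criterion of Ref. [3] is unaffected, as are its calculations for orthogonal repertoires. Beyond ignition, a general classification of outcomes must restrict the repertoire or the parameters. The capacity ratio alone is not enough. Every repertoire built for Theorem 1 satisfies $\bar u<U_{\rm cap}<M\bar u$, and so lies in the budget-limited band of that paper.

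*Scope.* These are existence theorems. They hold on open sets of parameters, but we give no bound on the size of those sets, on the basins of attraction, or on the number of entrenched schemas. We do not show that weakly seeded repertoires reach these attractors. The role distribution moves at the amplitude prescribed, whereas the common scale $u_*$ of the prescribed strengths is small. Identities follow the mean-partner drift of Ref. [3]. For even laws this is the exact large-population drift under mirrored matching, but it is an approximation under uniform matching. Finite populations and finite timescale ratios are not treated.

*Beyond structuration.* Theorem 2 makes no reference to agents or games. It concerns any self-reinforcing types that interact through a convex potential and draw on one budget. For that class, proportionality between influence and cost is exactly the condition under which every member has a strict Lyapunov function.

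## Appendix A: The even harmonic coefficients do not vanish

Let $Y$ be a spherical harmonic of even degree $l\ge2$ on $\mathbb S\subset\mathbb R^{d-1}$. The radial part of $\psi_g$ integrates to zero against $Y$. The Funk–Hecke and Rodrigues formulas [17, Ch. 2] then give $\int Y(g)\psi_g\,dg=a_lY$ on $\mathbb S$, where $a_l$ is a nonzero constant times

$$
\int_{-1}^1\Psi^{(l)}(\sqrt{\bar u}\,t)\,(1-t^2)^{l+(d-4)/2}\,dt .
$$

Put $a=(l-1)/2$ and $b=l+(d-1)/2$, and write $(a)_j$ for the rising factorial. Differentiating the series of $\Psi''(z)=2e^{-z^2}/\sqrt\pi$ shows that $\Psi^{(l)}(z)$ is a nonzero multiple of

$$
\sum_{j\ge0}\frac{(a)_j}{(1/2)_j}\frac{(-z^2)^j}{j!}.
$$

The normalized weight in the integral has $2j$-th moment $(1/2)_j/(b)_j$. Hence $a_l$ is a nonzero multiple of

$$
\sum_{j\ge0}\frac{(a)_j}{(b)_j}\frac{(-\bar u)^j}{j!}=\mathbb E\,e^{-\bar u\,T},\qquad T\sim\operatorname{Beta}(a,b-a),
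$$

which is positive.
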